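\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\pp}{\varphi}
\newcommand{\ka}{\kappa}
\newcommand{\xon}{\underline{x}}
\newcommand{\xbo}{\overline{x}}

\begin{document}

\title{\Large\textbf{Proving the Aeyels--Wylleman synchronization theorem by weighting the phase volume}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical oscillators coupled all-to-all by non-additive excitatory pulses, whose effect below threshold is smooth and order preserving. Aeyels and Wylleman proved that such a network synchronizes from almost all initial phases if the infinitesimal phase response curve $Z$ satisfies $Z'(\pp)+Z'(1-\pp)>0$ on $[0,1]$ and the pulses are weak enough, depending on $N$. We give a short proof that examines only one firing. An explicit weight on the phase space makes every firing without absorption expand volume, and a single integral inequality then yields synchronization. The method also covers the inhibitory counterpart and the weak-coupling absorption criterion that the same authors announced for arbitrary networks. For quadratic integrate-and-fire oscillators satisfying the condition, it gives an explicit range of synchronizing pulse strengths.
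\end{abstract}

\section{Introduction}\label{sec:intro}

Picture a population of identical oscillators, each described by a phase that climbs at constant speed from $0$ to $1$. On reaching $1$ an oscillator fires and starts again at $0$. Its pulse, of strength $\eps$, pushes the other phases forward. An oscillator that is pushed all the way to $1$ is absorbed: from then on it fires together with the sender. Must absorptions go on until a single cluster is left? And how much of the dynamics does one have to follow in order to decide this?

For weak pulses the push received at phase $\pp$ is approximately $\eps Z(\pp)$, where $Z$ is the infinitesimal phase response curve (iPRC). The classical answer to the first question is due to Mirollo and Strogatz~\cite{MS}. For all-to-all networks of integrate-and-fire oscillators with
\begin{equation}\label{eq:MS}
Z'(\pp)>0,\qquad \pp\in[0,1],
\end{equation}
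they obtained synchronization from almost all initial phases. Their argument is that the dynamics expands volume as long as no absorption occurs, while the phase space has finite volume. Metric arguments, which need further shape assumptions on the response curve, are reviewed in~\cite{MSS}.

Aeyels and Wylleman~\cite{AW} showed that, for a fixed number $N$ of oscillators and sufficiently weak pulses, \eqref{eq:MS} can be relaxed to
\begin{equation}\label{eq:AW}
Z'(\pp)+Z'(1-\pp)>0,\qquad \pp\in[0,1].
\end{equation}
Now a single firing may contract volume. Their proof, the only one we know of, therefore passes to the return map made up of $N$ firings. They differentiate its Jacobian with respect to $\eps$ and observe that, over a full round of the uncoupled network, the phases at which pulses arrive come in complementary pairs $\pp$, $1-\pp$. This gives one absorption almost surely. A second argument, which sorts orbits by the time and size of their first absorption, gives synchronization.

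Here we keep the single firing and change the volume. Let $W$ be the sum of $Z'(|\pp_\alpha-\pp_\beta|)$ over all pairs of clusters, and give the phase space the density $e^{-\eps W/2}$. Free motion does not alter $W$, and the reset of the firing cluster turns each of its terms $Z'(1-\pp)$ into $Z'(\pp)$. The first-order growth of volume, which was $\eps Z'(\pp)$ per receiving cluster, thereby becomes
\[
\eps Z'(\pp)-\frac{\eps}{2}\bigl[Z'(\pp)-Z'(1-\pp)\bigr]=\frac{\eps}{2}\bigl[Z'(\pp)+Z'(1-\pp)\bigr].
\]
We apply this expansion directly to the set of states that never synchronize, so no separate theorem on absorption is needed.

The firing map, the volume argument and the induction on the number of clusters go back to~\cite{MS}. Condition \eqref{eq:AW} and the role of complementary phases are from~\cite{AW}. Proving almost-everywhere statements by means of an expanding density is the idea of Rantzer's dual Lyapunov theorem~\cite{Ra} and of the Lyapunov measures of Vaidya and Mehta~\cite{VM}; see~\cite{TK} for an application to Kuramoto models. Our contribution is the explicit density and the one-firing proof built on it. Beyond calculus, that proof uses only Fubini's theorem and the change of variables formula.

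The proof is complete at the end of Sec.~\ref{subsec:sync}. We then adapt it to the absorption criterion for arbitrary weakly coupled networks, which is stated without proof in~\cite{AW}, and to weak inhibitory coupling. Finally, we make the smallness requirement on $\eps$ explicit for quadratic integrate-and-fire (QIF) oscillators that satisfy \eqref{eq:AW}.

\section{Networks of oscillators}\label{sec:networks}

This section recalls the model of~\cite{AW} and writes its dynamics as a map.

\subsection{Oscillator interaction}\label{subsec:interaction}

A pulse of strength $\eps\in[0,\overline{\eps})$ moves a phase $\pp\in(0,1)$ to $\ka_\eps(\pp)\in(0,1]$. We assume two properties of these \emph{phase transition curves}.
\begin{enumerate}
\item[H1.] $\ka_0$ is the identity. For each $\eps$ there is an interval $I_\eps=(0,E(\eps))\subset(0,1)$ on which $\ka_\eps$ is strictly increasing and smaller than $1$. Outside $I_\eps$ it equals $1$.
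\item[H2.] There is a $C^2$ function $\ka^*:\R^2\to\R$ with $\ka^*(\eps,\pp)=\ka_\eps(\pp)$ for $0\leq\eps<\overline{\eps}$ and $\pp\in I_\eps$.
\end{enumerate}
Both are part of the standing assumptions P1--P4 of~\cite{AW}.\footnote{In~\cite{AW} the equality in H2 is written for $\eps>0$. It extends to $\eps=0$ because the existence of the iPRC implies $\ka_\eps(\pp)\to\pp$ as $\eps\to0$.} The iPRC is the $C^1$ function $Z(\pp)=\partial_\eps\ka^*(0,\pp)$ on $[0,1]$. Integrating $\partial_\eps\ka^*$ and $\partial_\eps\partial_\pp\ka^*$ from $0$ to $\eps$, and using their uniform continuity on compact sets, we get
\begin{equation}\label{eq:taylor}
\ka_\eps(\pp)=\pp+O(\eps),\qquad \ka_\eps'(\pp)=1+\eps Z'(\pp)+o(\eps)
\end{equation}
as $\eps\to0$, uniformly in $\pp\in I_\eps$. We always take $\eps$ so small that $\ka_\eps'>0$ on $I_\eps$.

\subsection{Network model}\label{subsec:model}

There are $N\geq2$ oscillators, whose phases increase at a common constant speed between firings. Oscillators with equal phases form a \emph{cluster}. When a cluster reaches phase $1$ it is reset to $0$, and every other phase $\pp$ jumps to $\ka_\eps(\pp)$. Clusters that jump to $1$ are \emph{absorbed}: they join the firing cluster at $0$ and emit no further pulse. The pulse strength is $\eps$ whatever the size of the firing cluster (\emph{non-additive} coupling), so a cluster behaves like one oscillator. The network \emph{synchronizes} if only one cluster remains after finitely many firings.

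\subsection{Phase space and firing map}\label{subsec:firing}

We observe the network just before each firing. If there are $n+1$ clusters, one has phase $1$, and the others define a point of
\[
S_n=\{\theta\in\R^n\mid 0<\theta_1<\dots<\theta_n<1\}.
\]
The one-point space $S_0$ represents synchrony. Null sets and integrals in $S_n$ refer to $n$-dimensional Lebesgue measure. The \emph{firing map} $h$, which depends on $\eps$, sends each observed state to the next.

Let $n\geq1$. On the open set $U_n=S_n\cap I_\eps^{\,n}$ the pulse absorbs no cluster, and $h=\sigma\circ\tau$, where
\begin{equation}\label{eq:maps}
\begin{aligned}
\tau(\theta)&=(\ka_\eps(\theta_1),\dots,\ka_\eps(\theta_n)),\\
\sigma(\theta)&=(0,\theta_1,\dots,\theta_{n-1})+(1-\theta_n)(1,\dots,1).
\end{aligned}
\end{equation}
Here $\tau$ is the jump, and $\sigma$ is the reset followed by free motion. The affine map $\sigma$ permutes the gaps $\theta_1,\theta_2-\theta_1,\dots,1-\theta_n$ cyclically. It therefore maps $S_n$ onto itself, and $|\det D\sigma|=1$. Hence $h$ is a diffeomorphism from $U_n$ onto an open subset of $S_n$, with
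\begin{equation}\label{eq:J}
J(\theta):=|\det Dh(\theta)|=\prod_{j=1}^n\ka_\eps'(\theta_j).
\end{equation}

If $\theta\in S_n\setminus U_n$, then only the first $k$ coordinates lie in $I_\eps$, for some $0\leq k<n$. The other clusters merge with the firing one, and the next state is the same as if they had been absent:
\begin{equation}\label{eq:delete}
h(\theta_1,\dots,\theta_n)=h(\theta_1,\dots,\theta_k)\in S_k.
\end{equation}

\section{Main theorems}\label{sec:main}

We first construct the volume that is expanded by one firing, and then deduce synchronization.

\subsection{Weighted volume}\label{subsec:weight}

For $\theta\in S_n$ put $\theta_{n+1}=1$ and define
\begin{equation}\label{eq:W}
W(\theta)=\sum_{1\leq i<j\leq n+1}Z'(\theta_j-\theta_i),\qquad \rho(\theta)=e^{-\eps W(\theta)/2}.
\end{equation}
Since $Z'$ is continuous on $[0,1]$, the function $W$ is bounded and uniformly continuous. It does not depend on $\eps$.

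\begin{prop}\label{prop:expand}
Assume H1, H2 and \eqref{eq:AW}, and fix $n\geq1$. For all sufficiently small $\eps>0$,
\begin{equation}\label{eq:expand}
\rho(h(\theta))\,J(\theta)>\rho(\theta),\qquad \theta\in U_n.
\end{equation}
\end{prop}

\begin{proof}
The vector $(\sigma(\theta),1)$ is obtained from $(0,\theta_1,\dots,\theta_n)$ by adding the same number to all entries. So $W(\sigma(\theta))$ is the sum over pairs from $\{0,\theta_1,\dots,\theta_n\}$, while $W(\theta)$ is the sum over pairs from $\{\theta_1,\dots,\theta_n,1\}$. The common pairs cancel, leaving
\begin{equation}\label{eq:reset}
W(\sigma(\theta))-W(\theta)=\sum_{j=1}^n\bigl[Z'(\theta_j)-Z'(1-\theta_j)\bigr].
\end{equation}
By \eqref{eq:taylor}, \eqref{eq:J} and the uniform continuity of $W$, we have, uniformly on $U_n$,
\[
\log J(\theta)=\eps\sum_{j=1}^nZ'(\theta_j)+o(\eps),\qquad W(h(\theta))=W(\sigma(\theta))+o(1).
\]
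Together with \eqref{eq:reset} this gives
\begin{equation}\label{eq:gain}
\log\frac{\rho(h(\theta))J(\theta)}{\rho(\theta)}
=\frac{\eps}{2}\sum_{j=1}^n\bigl[Z'(\theta_j)+Z'(1-\theta_j)\bigr]+o(\eps).
\end{equation}
By \eqref{eq:AW} and compactness, the brackets have a positive lower bound. The right-hand side is therefore positive throughout $U_n$ for small $\eps>0$.
\end{proof}

\subsection{Synchronization}\label{subsec:sync}

Let $B_n\subset S_n$ be the set of states whose orbit under $h$ never reaches $S_0$. It is a Borel set, because $h$ is a Borel map. We use the change of variables formula in its standard form~\cite[Theorem 2.47]{Fo}: if $h$ is a $C^1$ diffeomorphism on an open set $U\subset\R^n$, then $\int_{h(X)}\rho=\int_X(\rho\circ h)\,|\det Dh|$ for every Borel set $X\subset U$ and every Borel function $\rho\geq0$. The set $X$ need not be open.

\begin{thm}[Aeyels and Wylleman]\label{thm:main}
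Assume H1, H2 and \eqref{eq:AW}. For every $N\geq2$ there is $\eps_+>0$ such that $B_1,\dots,B_{N-1}$ are null sets whenever $0<\eps\leq\eps_+$. Thus the all-to-all network of $N$ oscillators synchronizes for almost all initial conditions.
\end{thm}

\begin{proof}
Choose $\eps_+$ so that \eqref{eq:expand} holds for $1\leq n\leq N-1$ and $0<\eps\leq\eps_+$. We use induction on $n$, and suppose that $B_k$ is null for $1\leq k<n$. By \eqref{eq:delete},
\begin{equation}\label{eq:fubini}
B_n\setminus U_n\subset\bigcup_{1\leq k<n}B_k\times(0,1)^{n-k}.
\end{equation}
The value $k=0$ does not occur, since it means synchrony; for $n=1$ both sides are empty. By Fubini's theorem, $X=B_n\cap U_n$ differs from $B_n$ by a null set. Also $h(X)\subset B_n$, so
\begin{equation}\label{eq:integral}
\int_X(\rho\circ h)\,J=\int_{h(X)}\rho\;\leq\;\int_{B_n}\rho=\int_X\rho<\infty.
\end{equation}
By \eqref{eq:expand}, the first integrand is strictly larger than the last at every point of $X$. Hence $X$ is null, and so is $B_n$.
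\end{proof}

This is Theorem 3.9 of~\cite{AW}. It contains their Theorem 3.5 on absorption, since a state of $S_n$ that never undergoes an absorption lies in $B_n$. As in~\cite{AW}, the bound $\eps_+$ may depend on $N$.

\begin{rem}\label{rem:MS}
The proof of Theorem~\ref{thm:main} works for any $\eps$ at which some bounded positive Borel density satisfies \eqref{eq:expand} in each dimension $n\leq N-1$. If $\ka_\eps'>1$ on $I_\eps$, one can take $\rho=1$, whether or not $\eps$ is small. This is the case treated by Mirollo and Strogatz.
\end{rem}

\subsection{Arbitrary connectivity and non-homogeneous coupling}\label{subsec:general}

Now let a firing of oscillator $\alpha$ move the phase of oscillator $\beta\neq\alpha$ by a curve $\ka_{\eps,\alpha\beta}$ satisfying H1 and H2, with iPRC $Z_{\alpha\beta}$. A missing connection is represented by the identity. Call $\alpha$ and $\beta$ \emph{linked} if $Z_{\alpha\beta}$ or $Z_{\beta\alpha}$ is not identically zero. Oscillators may now overtake one another, so we keep their labels. The phase space $\Sigma$ is the disjoint union of the faces
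\[
\Sigma_\alpha=\{\pp\in\R^N\mid \pp_\alpha=1,\ 0<\pp_\beta<1\text{ for }\beta\neq\alpha\},\qquad \alpha=1,\dots,N,
\]
each carrying $(N-1)$-dimensional Lebesgue measure. The next result was announced as Theorem 3.11 of~\cite{AW}, where its proof is deferred to a sequel. We know of no published proof.

\begin{thm}\label{thm:general}
Suppose that at least one pair is linked, and that every linked pair satisfies
\[
Z_{\alpha\beta}'(s)+Z_{\beta\alpha}'(1-s)>0,\qquad s\in[0,1].
\]
Then, for all sufficiently small $\eps>0$, almost every state in $\Sigma$ leads to an absorption.
\end{thm}

\begin{proof}
For $\pp\in\Sigma_\alpha$ let $\psi$ be the state just after the firing: $\psi_\alpha=0$ and $\psi_\beta=\ka_{\eps,\alpha\beta}(\pp_\beta)$. There is no absorption precisely when $\max\psi<1$. Divide these states into the open set $U$, where the maximum is attained once, and the set $V$, where it is attained more than once. For small $\eps$ the jump is a diffeomorphism on these states, so $V$ is null.

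The firing map $h:U\to\Sigma$ adds $1-\max\psi$ to each coordinate of $\psi$. It is injective: the smallest coordinate of $h(\pp)$ has index $\alpha$, and subtracting it from all coordinates returns $\psi$. Locally, and up to the order of the coordinates, $h$ is the jump followed by the affine map $\sigma$ of \eqref{eq:maps}. So $h$ is a diffeomorphism onto its image, with $J(\pp)=\prod_{\beta\neq\alpha}\ka_{\eps,\alpha\beta}'(\pp_\beta)$.

We need a weight that stays continuous when phases cross. Define continuous functions on $[-1,1]$ by
\[
u_{\alpha\beta}(s)=
\begin{cases}
sZ_{\alpha\beta}'(0), & s\leq0,\\
(s-1)Z_{\alpha\beta}'(0)+Z_{\alpha\beta}'(s), & s\geq0.
\end{cases}
\]
They satisfy $u_{\alpha\beta}(s)-u_{\alpha\beta}(s-1)=Z_{\alpha\beta}'(s)$ on $[0,1]$. Number the oscillators so that $1$ and $2$ are linked, and define $\delta>0$ by $N\delta=\min_s[Z_{12}'(s)+Z_{21}'(1-s)]$. Put $c_1=-(N-1)\delta$ and $c_\beta=\delta$ for $\beta\neq1$, and set
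\[
W(\pp)=\sum_{\beta\neq\gamma}u_{\beta\gamma}(\pp_\gamma-\pp_\beta)+\sum_\beta c_\beta\pp_\beta,\qquad \rho=e^{-\eps W/2},
\]
where the first sum runs over ordered pairs. The function $W$ is continuous on $[0,1]^N$, and it is unchanged by free motion because $\sum c_\beta=0$. Resetting $\pp_\alpha$ from $1$ to $0$ changes it by
\[
\sum_{\beta\neq\alpha}\bigl[Z_{\alpha\beta}'(\pp_\beta)-Z_{\beta\alpha}'(1-\pp_\beta)\bigr]-c_\alpha,
\]
and the jump changes it by $o(1)$. As in \eqref{eq:gain}, uniformly on $U\cap\Sigma_\alpha$,
\[
\log\frac{\rho(h(\pp))J(\pp)}{\rho(\pp)}
=\frac{\eps}{2}\Bigl(c_\alpha+\sum_{\beta\neq\alpha}\bigl[Z_{\alpha\beta}'(\pp_\beta)+Z_{\beta\alpha}'(1-\pp_\beta)\bigr]\Bigr)+o(\eps).
\]
All brackets are nonnegative, and for $\alpha=1$ one of them is at least $N\delta$. The expression in large parentheses is thus at least $\delta$, and $(\rho\circ h)J>\rho$ on $U$ for small $\eps$.

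The Borel set $X$ of states whose orbit stays in $U$ forever satisfies $h(X)\subset X$. Hence $\int_X(\rho\circ h)J\leq\int_X\rho$, and $X$ is null. The states whose orbit leaves $U$ by entering $V$ lie in countably many preimages of $V$ under diffeomorphisms, so they also form a null set. Every other state leads to an absorption.
\end{proof}

Clusters may break up in such a network, so this theorem asserts one absorption and not synchronization.

\subsection{Inhibitory coupling}\label{subsec:inhib}

We return to the all-to-all network and take $\eps\leq0$. In H1 and H2 the interval $I_\eps$ is now $(E(\eps),1)$. The curve $\ka_\eps$ maps it strictly increasingly into $(0,1)$ and vanishes outside it. Clusters that jump to $0$ are absorbed. We recover Theorem 3.13 of~\cite{AW}.

\begin{thm}\label{thm:inhib}
In this setting, suppose that $Z'(\pp)+Z'(1-\pp)<0$ on $[0,1]$. For every $N\geq2$ there is $\eps_-<0$ such that the network synchronizes for almost all initial conditions whenever $\eps_-\leq\eps<0$.
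\end{thm}

\begin{proof}
In \eqref{eq:gain} both $\eps$ and the brackets are negative, so \eqref{eq:expand} holds for small $|\eps|$. In \eqref{eq:delete} the last $k$ coordinates survive instead of the first $k$, so the products in \eqref{eq:fubini} become $(0,1)^{n-k}\times B_k$. Inequality \eqref{eq:integral} completes the induction as before.
\end{proof}

\section{Explicit pulse strengths for QIF oscillators}\label{sec:QIF}

Because only one firing is involved, the error in \eqref{eq:gain} is easy to bound. Let $\eps>0$, and let $a>0$ be the minimum of $Z'(\pp)+Z'(1-\pp)$. Suppose that $Z'$ has Lipschitz constant $L$ and that, on $I_\eps$,
\[
0\leq\ka_\eps(\pp)-\pp\leq M\eps,\qquad \log\ka_\eps'(\pp)\geq\eps Z'(\pp)-C\eps^2.
\]
The jump $\tau$ moves each of the $n(n+1)/2$ arguments of $Z'$ in $W\circ\sigma$ by at most $M\eps$. The left-hand side of \eqref{eq:gain} is therefore at least
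\[
\frac{na}{2}\,\eps-nC\eps^2-\frac{n(n+1)}{4}LM\eps^2.
\]
By Remark~\ref{rem:MS}, the conclusion of Theorem~\ref{thm:main} holds as soon as
\begin{equation}\label{eq:explicit}
(4C+NLM)\,\eps<2a.
\end{equation}

A QIF oscillator has a state $x\in[\xon,\xbo]$ obeying $\dot x=F(x)=b+x^2$, with $b>0$. A pulse replaces $x$ by $\min(x+\eps,\xbo)$. The phase is $g(x)=T^{-1}\int_{\xon}^x ds/F(s)$, where the period $T$ is fixed by $g(\xbo)=1$. Thus $\ka_\eps(g(x))=g(\min(x+\eps,\xbo))$, and H1 and H2 hold with $\overline{\eps}=\xbo-\xon$. The two parameter conditions below are those of~\cite[Corollary 4.1]{AW}. We add the bound on $\eps$.

\begin{cor}\label{cor:QIF}
Suppose that $\xon+\xbo<0$ and $b+\xon\,\xbo>0$. An all-to-all network of $N$ such oscillators with non-additive coupling synchronizes for almost all initial conditions whenever
\[
0<\eps<\frac{2b\,|\xon+\xbo|\,(b+\xon\,\xbo)}{(N+2)(b+\xon^2)(b+\xbo^2)}.
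\]
\end{cor}

\begin{proof}
We may assume $\eps<\overline{\eps}$, since otherwise the first pulse absorbs every oscillator. With $\ell=\log F$ and $\pp=g(x)$ we have $Z(\pp)=g'(x)=1/(TF(x))$, whence
\[
Z'(\pp)=-\ell'(x),\qquad Z''(\pp)=-TF(x)\ell''(x).
\]
On $I_\eps$ we also have $\log\ka_\eps'(\pp)=\ell(x)-\ell(x+\eps)$. Since $|\ell''|\leq2/F\leq2/b$, we can take $L=2T$, $M=1/(Tb)$ and $C=1/b$. Then \eqref{eq:explicit} reads $\eps<ab/(N+2)$.

To find $a$, write $\xon=\sqrt b\tan p$ and $\xbo=\sqrt b\tan q$ with $-\pi/2<p<q<\pi/2$. Then $x=\sqrt b\tan(p+(q-p)\pp)$ and, as in~\cite{AW},
\[
Z'(\pp)+Z'(1-\pp)=-\frac{2}{\sqrt b}\sin(p+q)\cos\bigl((2\pp-1)(q-p)\bigr).
\]
The hypotheses say that $\sin(p+q)<0$ and $q-p<\pi/2$. So the minimum is positive and is attained at $\pp=0$:
\[
a=-\ell'(\xon)-\ell'(\xbo)=\frac{2\,|\xon+\xbo|\,(b+\xon\,\xbo)}{(b+\xon^2)(b+\xbo^2)}.\qedhere
\]
\end{proof}

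\section{Summary and Discussion}\label{sec:discussion}

For weak pulses, condition \eqref{eq:AW} makes every firing without absorption expand the weighted volume $e^{-\eps W/2}\,d\theta$. This shortens the proof of~\cite{AW} in two places. The cancellation \eqref{eq:reset} replaces the return map, the differentiation of its Jacobian of $N(N-1)$ factors, and the enumeration of the phases over a round. The inclusion \eqref{eq:fubini} and the inequality \eqref{eq:integral} replace the nested sets of surviving states and the classification of orbits by their first absorption.

The weight redistributes over the individual firings the same first-order growth that Aeyels and Wylleman found over a full round. It therefore does not settle what happens when \eqref{eq:AW} fails, for instance whether the condition $b+\xon\,\xbo>0$ can be dropped for QIF oscillators, as the simulations reported in~\cite{AW} suggest. Nor does it give a bound $\eps_+$ that is independent of $N$.

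\end{document}
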